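# Nominal robust MPC for tracking of unicycle robots with position disturbances: a short proof of feasibility and stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Dai, Liu, Xia and Johansson proposed two model predictive control (MPC) schemes, tube-MPC and nominal robust MPC (NRMPC), for a unicycle robot with bounded wheel speeds whose position, but not heading, is disturbed. This paper gives a short, self-contained proof of their theorem that NRMPC, if initially feasible, remains feasible and is input-to-state stable. As in their analysis, inputs may vary within a sampling period. The proof rests on two facts: a disturbance only translates the predicted trajectory, and the square root of the cost is a norm. Their conditions for feasibility are relaxed, their additional condition for stability is removed, and the estimate obtained is exponential with a linear disturbance gain. The same argument covers tube-MPC when the terminal region is invariant under the terminal controller. An example shows that the original tube-MPC theorem, whose terminal region need not be invariant, is false as stated.

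**Keywords:** Model predictive control (MPC); Nonholonomic systems; Recursive feasibility; Input-to-state stability.

## 1. Introduction

A wheeled robot that follows a reference has to respect its wheel speed limits and tolerate slip. MPC handles the limits by optimizing over a finite horizon at each sampling instant. Without disturbances, its analysis is classical: the unused part of the optimal input, extended by a terminal controller, is feasible at the next instant and costs no more [3,4]. With disturbances, this input starts from a state other than the predicted one, so its feasibility and cost must be estimated again.

One remedy is to keep the nominal model and leave margins in the constraints. Michalska and Mayne [5] used a reduced terminal region. Limón Marruedo et al. [6] obtained input-to-state stability (ISS) by tightening constraints according to a Lipschitz constant. Li and Shi [7] imposed a state bound that shrinks along the horizon. Inherent robustness results such as [8] apply without such margins when the disturbance is small enough.

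For unicycle robots, Sun et al. [1] designed a scheme with margins, called NRMPC, and a tube-MPC scheme. A journal version is [2]; our statement numbers and comments refer to [1]. The longest argument there is the proof of the NRMPC theorem [1, Theorem 2]. It computes a Lipschitz constant, applies the Grönwall inequality twice, and splits the change in cost into three terms. The change is bounded first outside and then inside the terminal region. Passing from one stage to the other takes a finite-time convergence theorem from [5] and an extra smallness condition. The later analysis of a dual-mode variant by Meng and Zhang [9] also uses the Grönwall inequality, a termwise split and an extra condition.

This paper proves the NRMPC theorem in full, under weaker hypotheses and without these steps (Theorem 2). Because the heading is undisturbed, reusing the old input reproduces the old prediction up to a constant translation. Feasibility follows directly, and one triangle inequality bounds the change in the square root of the cost. What remains is a linear scalar recursion. The same recursion handles tube-MPC with an invariant terminal region (Theorem 1). That is a corrected form of [1, Theorem 1], which is false as stated (Example 2).

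The ingredients have precedents. The two schemes, the terminal controller, the candidate input and the tube estimate are those of [1]. Translation symmetry of vehicle models is a standard tool in motion planning [10]. The square root of the optimal cost serves as an ISS-Lyapunov function for linear MPC in [11,12], and its Lipschitz continuity is assumed for nonlinear MPC in [13]. Extending a local upper bound on the cost to all feasible states is also standard [14]. The contribution here is to combine these ideas into a short proof for this system.

Section 2 sets up the problem and proves the two lemmas common to both schemes. Sections 3 and 4, which are independent of each other, treat tube-MPC and NRMPC. Section 5 contains two examples, and Section 6 concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ is the 1-norm, and $\|x\|_Q^2=x^{\mathrm T}Qx$. For a signal $d$, $\|d\|_\infty$ is the essential supremum of $\|d(t)\|$. The matrix $R(\theta)$ rotates the plane counterclockwise by $\theta$. We often use $\|x\|\le\|x\|_1\le\sqrt2\|x\|$ for $x\in\mathbb R^2$.

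## 2. Problem formulation and preliminaries

We recall the model and cost of [1], and then give the basic estimates.

### 2.1 Kinematics of the nonholonomic robot

The robot has heading $\theta$, linear velocity $v$, angular velocity $\omega$ and half wheelbase $\rho$. Its head position $p$ lies at distance $\rho$ in front of the midpoint of the axle. With the scaled input $u=[v,\rho\omega]^{\mathrm T}$,

$$\dot p=R(\theta)u+d,\qquad \dot\theta=\omega,\tag{1}$$

where $d$ is measurable and $\|d\|_\infty\le\eta$. Both wheel speeds are limited to $a$, which amounts to $u\in\mathbb U=\{u:\|u\|_1\le a\}$. A solution of (1) with $d=0$ is called *nominal*.

### 2.2 Control objective

The reference obeys $\dot p_r=v_r[\cos\theta_r,\sin\theta_r]^{\mathrm T}$, with $\lambda_r=\sqrt2\sup|v_r|/a<1$. Define

$$z=p_r-p,\qquad e=[x,y]^{\mathrm T}=R(\theta)^{\mathrm T}z,\qquad \mu=R(\theta)^{\mathrm T}\dot p_r-u.$$

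Here $e$ and $\mu$ are the tracking error and the input error, written $p_{rf}$ and $u_{rf}$ in [1]. We have

$$\|e\|=\|z\|,\qquad \dot z=R(\theta)\mu-d.\tag{2}$$

In the frame of the robot this reads

$$\dot e=\omega[y,-x]^{\mathrm T}+\mu-R(\theta)^{\mathrm T}d,\tag{3}$$

which is the error system of [1] up to a rotation of $d$.

Let $t_k=k\delta$ be the sampling instants and $T=N\delta$ the horizon, where $N\ge1$ is an integer. Let $Q=\mathrm{diag}\{q_1,q_2\}$ and $P=\mathrm{diag}\{p_1,p_2\}$ be positive definite, with smallest diagonal entries $\underline q,\underline p$ and largest diagonal entries $\bar q,\bar p$. The cost of a nominal trajectory on $[s,t]$ is

$$J_{[s,t]}=\int_s^t\big(\|e\|_Q^2+\|\mu\|_P^2\big)\,d\tau+\tfrac12\|e(t)\|^2.\tag{4}$$

This is a nonnegative quadratic form in the pair of functions $(e,\mu)$, so its square root obeys the triangle inequality.

**Remark 1.** Inputs are measurable functions, and the first portion of an optimal input means its restriction to $[t_k,t_{k+1})$. The algorithms in [1] are written with sample values, but the proofs there use inputs and feedback laws that vary within a period. This reading is necessary. With $d=0$, a held input gives a constant head speed, so it cannot keep the error at zero while $|v_r|$ varies.

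**Remark 2.** The problems below attain their minima whenever they are feasible and the terminal region is closed. Indeed, a minimizing sequence of inputs has a subsequence converging weakly in $L^2$, and the limit obeys the closed convex input constraint. By (1), the headings and then the positions converge uniformly. Hence $e$ converges uniformly and $\mu$ weakly. The state constraints pass to the limit, and (4) is lower semicontinuous under this convergence.

### 2.3 Preliminaries

**Definition 1.** The closed loop is *ISS* if there are a $\mathcal{KL}$ function $\beta$ and a $\mathcal K$ function $\gamma$ such that

$$\|e(t)\|\le\beta(\|e(0)\|,t)+\gamma(\|d\|_\infty),\qquad t\ge0,$$

for every initially feasible state and every $d$ with $\|d\|_\infty\le\eta$.

This implies the bound with $\gamma(\eta)$ required in [1, Definition 2].

Fix $\tilde K=\mathrm{diag}\{\tilde k_1,\tilde k_2\}$ with

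$$q_i+p_i\tilde k_i^2\le\tilde k_i,\qquad i=1,2.\tag{5}$$

The gain conditions of [1] are (5) with strict inequality. Put $\tilde k=\min\{\tilde k_1,\tilde k_2\}>0$ and $\kappa=(\tilde k_1^2+\tilde k_2^2)^{1/2}$. The terminal controller is

$$u=R(\theta)^{\mathrm T}\dot p_r+\tilde Ke,\qquad\text{that is,}\qquad\mu=-\tilde Ke.\tag{6}$$

**Lemma 1.** *A nominal trajectory driven by (6) on $[s,t]$ satisfies*

(i) $\|e(t)\|\le\exp(-\tilde k(t-s))\,\|e(s)\|$;

(ii) $J_{[s,t]}\le\frac12\|e(s)\|^2$, *so extending a nominal trajectory by (6) does not increase its cost;*

(iii) $\|u\|_1\le a\lambda_r+\|\tilde Ke\|_1\le a\lambda_r+\kappa\|e\|$.

**Proof.** By (2), $\frac{d}{d\tau}\frac12\|e\|^2=e^{\mathrm T}\mu=-e^{\mathrm T}\tilde Ke$. This is at most $-\tilde k\|e\|^2$, which gives (i). By (5) it is also at most $-\|e\|_Q^2-\|\mu\|_P^2$, which gives (ii). Finally, (iii) follows from $\|R(\theta)^{\mathrm T}\dot p_r\|_1\le\sqrt2|v_r|$ and the Cauchy–Schwarz inequality. ∎

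The next lemma supplies the stability argument for both schemes. Given $r_0>0$, define positive constants by

$$\begin{aligned}
C^2&=\bar qT+\tfrac12, & B^2&=C^2\Big(1+\frac{2aT}{r_0}\Big)^2+\bar pT\Big(\frac{2a}{r_0}\Big)^2,\\
A^2&=\frac1{\underline q\delta}+\frac\delta{\underline p}, & \sigma^2&=1-\frac1{A^2B^2}.
\end{aligned}\tag{7}$$

Since $A^2B^2>\bar qT/(\underline q\delta)\ge1$, we have $0<\sigma<1$.

**Lemma 2.** *For each $k\ge0$, take a nominal trajectory on $[t_k,t_k+T]$ with input in $\mathbb U$ and errors $e_k,\mu_k$. Let $W_k^2$ be its cost, and let $S_k^2$ be the cost of its restriction to $[t_{k+1},t_k+T]$. Suppose that, for some $h\ge0$ and all $k$,*

(a) $W_k^2\le\frac12\|e_k(t_k)\|^2$ *whenever* $\|e_k(t_k)\|\le r_0$;

(b) $W_{k+1}\le S_k+h$.

*Then*

$$\|e_k(t)\|\le AB\sigma^k\|e_0(0)\|+\frac{Ah}{1-\sigma},\qquad t\in[t_k,t_{k+1}].\tag{8}$$

**Proof.** By (2), $\|e_k\|$ changes at a rate of at most $\|\mu_k\|$, and $\|\mu_k\|\le|v_r|+a\le2a$. Thus $\|e_k(t)\|\le\|e_k(\tau)\|+\int_{t_k}^{t_{k+1}}\|\mu_k\|$ for $t,\tau\in[t_k,t_{k+1}]$. Averaging over $\tau$ and using the Cauchy–Schwarz inequality gives

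$$\|e_k(t)\|\le\int_{t_k}^{t_{k+1}}\Big(\frac{\|e_k\|}{\delta}+\|\mu_k\|\Big)d\tau\le A\sqrt{W_k^2-S_k^2},\tag{9}$$

because $W_k^2-S_k^2$ is the integral of $\|e_k\|_Q^2+\|\mu_k\|_P^2$ over this period.

Next, with $m=\|e_k(t_k)\|$, we have

$$W_k\le Bm.\tag{10}$$

For $m\le r_0$ this follows from (a). For $m>r_0$, substitute the bounds $\|\mu_k\|\le(2a/r_0)m$ and $\|e_k\|\le(1+2aT/r_0)m$ into (4).

Combining (10) with (9) at $t=t_k$ gives $W_k^2\le A^2B^2(W_k^2-S_k^2)$, that is, $S_k\le\sigma W_k$. By (b),

$$W_{k+1}\le\sigma W_k+h,\qquad\text{so}\qquad W_k\le\sigma^kW_0+\frac h{1-\sigma}.$$

Since $\|e_k(t)\|\le AW_k$ by (9) and $W_0\le B\|e_0(0)\|$ by (10), we obtain (8). ∎

On $[t_k,t_{k+1}]$ we have $\sigma^k\le\sigma^{t/\delta-1}$. The first term of (8) is therefore bounded by a $\mathcal{KL}$ function that decays exponentially in $t$.

## 3. Tube-MPC

In this scheme the optimizer drives a nominal copy $(\tilde p,\tilde\theta)$ of the robot, and a feedback law keeps the real robot close to the copy. Let $\lambda_{tube}=\frac{\sqrt2}2-\frac{\sqrt2\eta}a$, assume $\lambda_{tube}>\lambda_r$, and set

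$$\mathbb D=\{e:\|\tilde Ke\|_1\le a(\lambda_{tube}-\lambda_r)\}.$$

Let $\Omega\subset\mathbb D$ be the terminal region.

**Problem 1.** Minimize $J_{[t_k,t_k+T]}$ over the nominal trajectories that start from $(\tilde p(t_k),\tilde\theta(t_k))$ and satisfy

$$u(\tau)\in\lambda_{tube}\mathbb U,\qquad e(t_k+T)\in\Omega.$$

**Algorithm 1 (Tube-MPC).** Start the copy at the real initial state. At each $t_k$, solve Problem 1. On $[t_k,t_{k+1})$, drive the copy by the optimal input $\tilde u$ and the robot by

$$u=R(\theta)^{\mathrm T}\big[R(\tilde\theta)\tilde u+K(p-\tilde p)\big],\tag{11}$$

where $K=\mathrm{diag}\{k_x,k_y\}$ and $k_x,k_y<0$.

The following estimate is that of [1, Lemma 3]. We include its proof.

**Lemma 3.** *Under (11), both components of $K(p-\tilde p)$ are at most $\|d\|_\infty$ in absolute value, and $u\in\mathbb U$.*

**Proof.** The deviation $\zeta=p-\tilde p$ solves $\dot\zeta=K\zeta+d$ with $\zeta(0)=0$. Hence

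$$|k_x\zeta_1(t)|\le\|d\|_\infty\int_0^t|k_x|\exp(k_xs)\,ds\le\|d\|_\infty,$$

and likewise for $k_y\zeta_2$. It follows that $\|u\|_1\le\sqrt2\|u\|\le\sqrt2(a\lambda_{tube}+\sqrt2\eta)=a$. ∎

**Theorem 1.** *Let $\Omega\subset\mathbb D$ contain a disc $\{\|e\|\le r_0\}$ with $r_0>0$, and let it be invariant for the nominal system under (6). Suppose that Problem 1 attains its minimum whenever it is feasible, as it does for closed $\Omega$. If it is feasible at $t_0$, then under Algorithm 1*

(i) *it is feasible at every $t_k$;*

(ii) *the closed loop is ISS, and for $t\in[t_k,t_{k+1}]$,*

$$\|e(t)\|\le AB\sigma^k\|e(0)\|+(k_x^{-2}+k_y^{-2})^{1/2}\|d\|_\infty.$$

**Proof.** (i) Started in $\Omega$, the controller (6) keeps the error in $\Omega$. By Lemma 1(iii), its values lie in $\lambda_{tube}\mathbb U$. So the unused part of the optimal input at $t_k$, followed by (6), is feasible at $t_{k+1}$.

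(ii) Apply Lemma 2 to the optimal trajectories. The input just constructed and Lemma 1(ii) give (b) with $h=0$. If $\|e_k(t_k)\|\le r_0$, then (6) is feasible on the whole horizon, which gives (a). Finally, $\|e(t)\|\le\|e_k(t)\|+\|p(t)-\tilde p(t)\|$, and Lemma 3 bounds the last term. ∎

**Remark 3.** By Lemma 1(i) and $\|\tilde Ke\|_1\le\kappa\|e\|$, the closed disc of radius $a(\lambda_{tube}-\lambda_r)/\kappa$ is always a valid choice of $\Omega$. In [1], $\Omega$ is the interior of the diamond $\mathbb D$, and its invariance is inferred from the decrease of $\|e\|$. The inference fails, since the rotation term in (3) can carry $e$ out of a diamond while $\|e\|$ decreases. Theorem 1 covers that region when it is invariant and the minima exist. Example 2 shows that feasibility can be lost otherwise.

## 4. NRMPC

In this scheme every prediction starts from the measured state. Let $r=a(1-\lambda_r)/\kappa$ and $0<\varepsilon<r$.

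**Problem 2.** Minimize $J_{[t_k,t_k+T]}$ over the nominal trajectories that start from the real state $(p(t_k),\theta(t_k))$ and satisfy, for $\tau\in(t_k,t_k+T]$,

$$u(\tau)\in\mathbb U,\qquad\|e(\tau)\|\le\frac{rT}{\tau-t_k},\qquad\|e(t_k+T)\|\le\varepsilon.$$

**Algorithm 2 (NRMPC).** At each $t_k$, solve Problem 2 and apply the optimal input to the robot on $[t_k,t_{k+1})$.

Write $u_k,\theta_k,z_k,e_k,\mu_k$ for the signals of the optimal trajectory at $t_k$. The next lemma describes the effect of the disturbance exactly.

**Lemma 4.** *Let $\Delta(t)=\int_{t_k}^td(\tau)\,d\tau$. On $[t_k,t_{k+1}]$, the real robot has $\theta=\theta_k$ and $z=z_k-\Delta$. On $[t_{k+1},t_k+T]$, the nominal trajectory that starts from the real state at $t_{k+1}$ and uses the input $u_k$ has errors*

$$\hat e=e_k-R(\theta_k)^{\mathrm T}\Delta(t_{k+1}),\qquad\hat\mu=\mu_k.\tag{12}$$

**Proof.** By (1), the heading depends only on its initial value and the input. On both intervals it therefore equals $\theta_k$, and so the input error equals $\mu_k$. By (2), the derivative of $z-z_k$ is $-d$ on the first interval and $0$ on the second. ∎

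The main result follows.

**Theorem 2.** *Suppose that*

$$\eta\delta\le r-\varepsilon,\qquad\eta T\le r,\qquad\tilde k\delta\ge\ln(r/\varepsilon).\tag{13}$$

*If Problem 2 is feasible at $t_0$, then under Algorithm 2*

(i) *it is feasible at every $t_k$;*

(ii) *the closed loop is ISS. With the constants (7) for $r_0=r$, and for $t\in[t_k,t_{k+1}]$,*

$$\|e(t)\|\le AB\sigma^k\|e(0)\|+\Big(1+\frac{AC}{1-\sigma}\Big)\delta\|d\|_\infty.\tag{14}$$

**Proof.** We use the following observation twice. If a prediction has $\|e\|\le r$ with at least $\delta$ of the horizon left, then (6) meets all the remaining constraints. Indeed, by Lemma 1 the error stays at most $r$, which is the smallest value of the state bound. The input satisfies $\|u\|_1\le a\lambda_r+\kappa r=a$, and the final error is at most $r\exp(-\tilde k\delta)\le\varepsilon$.

(i) Let Problem 2 be feasible at $t_k$, and consider the trajectory (12). It satisfies $\|\hat e\|\le\|e_k\|+\eta\delta$. For $0<s\le T-\delta$, the inequalities $\eta\le r/T$ and $s(s+\delta)\le T^2$ give

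$$\|\hat e(t_{k+1}+s)\|\le\frac{rT}{s+\delta}+\frac{r\delta}T\le\frac{rT}{s+\delta}+\frac{rT\delta}{s(s+\delta)}=\frac{rT}s.$$

Moreover, $\|\hat e(t_k+T)\|\le\varepsilon+\eta\delta\le r$. By the observation, this trajectory extended by (6) is feasible at $t_{k+1}$. Induction proves (i).

(ii) Apply Lemma 2 to the optimal trajectories. If $\|e_k(t_k)\|\le r$, the observation shows that (6) is feasible on the whole horizon. Optimality and Lemma 1(ii) then give (a).

Let $\hat J$ be the cost of (12) on $[t_{k+1},t_k+T]$. Its extension by (6) is feasible and costs no more, so $W_{k+1}^2\le\hat J$. The pair $(\hat e,\hat\mu)$ differs from $(e_k,\mu_k)$ by $(-R(\theta_k)^{\mathrm T}\Delta(t_{k+1}),0)$. On this difference, the form (4) is at most $C^2\|\Delta(t_{k+1})\|^2$. The triangle inequality yields

$$W_{k+1}\le\hat J^{1/2}\le S_k+C\delta\|d\|_\infty,$$

which is (b) with $h=C\delta\|d\|_\infty$. By Lemma 4, $\|e(t)\|\le\|e_k(t)\|+\delta\|d\|_\infty$ on $[t_k,t_{k+1}]$. Hence (8) gives (14). ∎

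**Remark 4.** Theorem 2 contains [1, Theorem 2], in whose statement "Problem 1" is a misprint for "Problem 2". The hypotheses for feasibility there are

$$\eta\delta\exp(aT)\le r-\varepsilon,\qquad\varepsilon\ge\frac{r(T-\delta)}T,\qquad\tilde k\delta\ge\ln(r/\varepsilon).$$

The first two give $\eta\delta\le r-\varepsilon\le r\delta/T$, so (13) holds. For ISS, [1] also requires

$$\underline q\varepsilon^2>\tfrac12\eta(r+\varepsilon)\exp(aT)+(\text{two nonnegative terms}),\tag{15}$$

which is not needed here. The constants in (14) do not depend on $\eta$, $\varepsilon$ or the initial state, and the estimate also holds between sampling instants.

## 5. Numerical examples

Both examples can be checked by hand, and neither is used in the proofs above.

**Example 1 (admissible disturbances for NRMPC).** Take the data of [1]: $a=0.13$, $v_r=0.015$, $T=2$, $\delta=0.2$, $P=0.4I$, $Q=0.2I$ and $\tilde k_1=\tilde k_2=1.2$. Then $r\approx0.0641$. For every $\varepsilon<r$, condition (15) forces $\eta<\underline q\,r\exp(-aT)<0.01$. With $\varepsilon=0.9r$, conditions (13) hold up to $\eta=r/2\approx0.032$. ISS is thus guaranteed for a disturbance bound more than three times as large. The constants in (14) have not been optimized.

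**Example 2 (loss of feasibility in the original tube-MPC).** Fix any $\eta\ge0$ and $N\ge1$, and take

$$a=2+\sqrt2+2\eta,\quad\rho=2,\quad v_r\equiv1,\quad\theta_r\equiv\pi/2,\quad T=0.02,$$

$$P=0.4I,\quad Q=0.2I,\quad\tilde k_1=\tfrac14,\quad\tilde k_2=2.$$

Then (5) holds strictly, $a\lambda_{tube}=1+\sqrt2$ and $a\lambda_r=\sqrt2$. All parameter conditions of [1, Theorem 1] are met, and its terminal region is $\{|x|+8|y|<4\}$.

Start from $\theta(0)=0$ and $e(0)=[-2,\,0.223]^{\mathrm T}$. Consider any nominal trajectory on $[0,2T]$ with input in $\lambda_{tube}\mathbb U$, so that $|v|+2|\omega|<2.42$. By (3),

$$\dot x=\sin\theta-v+\omega y,\qquad\dot y=\cos\theta-\omega(x+2).$$

Both derivatives are below $3.5$ in absolute value as long as $|x+2|\le2$ and $|y|\le2$. Throughout $[0,2T]$ we therefore have

$$|x+2|\le0.14,\qquad|y-0.223|\le0.14,\qquad|\theta|\le0.05.$$

In particular, $\phi=|x|+8|y|$ equals $8y-x$, and

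$$\dot\phi=(8\cos\theta-\sin\theta)+v-2\omega\big(4(x+2)+y/2\big).$$

The first bracket is within $0.06$ of $8$, and $|4(x+2)+y/2|<1$. Hence $5.5\le\dot\phi\le10.5$. Since $\phi(0)=3.784$,

$$\phi(T)\le3.994<4,\qquad\phi(2T)\ge4.004>4.$$

Every input in $\lambda_{tube}\mathbb U$ is thus feasible at $t_0$, and a minimizer exists there by the argument of Remark 2. Whichever such inputs drive the nominal copy, Problem 1 is infeasible at $t_N=T$. This contradicts [1, Theorem 1(i)]. The conclusion is the same for the closed diamond.

## 6. Conclusion

Under initial feasibility and conditions (5) and (13), recursive feasibility and ISS of NRMPC follow from a translation identity and a linear recursion for the square root of the optimal cost. This recovers the NRMPC theorem of [1] with weaker hypotheses and an explicit exponential estimate. The translation identity relies on the heading being undisturbed, as it is in [1]. For tube-MPC the original statement fails in general, and the same recursion proves it for an invariant terminal region, such as the disc inscribed in the original diamond.
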